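# ON THE COST OF SELECTING AMONG FULL-SAMPLE ESTIMATORS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression with bounded functions, data splitting matches the best of $K$ estimators trained on half of a sample of size $N$, up to a constant factor and a term of order $(\log K)/N$. We show that no method can guarantee this for estimators trained on the whole sample. For uniform design, standard Gaussian errors and each large $N$, we construct $N$ finite models of smooth bounded functions, depending on $N$. Least squares has risk at most $1/N$ on each model, yet the minimax risk over their union is at least $N^{-1}\exp\{c\sqrt{\log N\log\log N}\}$. For two estimators and a leading constant sufficiently close to one, the remainder can be as large as $N^{-1}\exp\{c\sqrt{\log N}\}$.

*Key words and phrases.* Adaptive estimation, aggregation, data splitting, minimax lower bound, oracle inequality, random linear codes.

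## 1. Introduction

Suppose that $N$ independent observations follow the model $Y=\eta(X)+\varepsilon$, and that $K$ estimators of $\eta$ are on offer. We would like to do nearly as well as the best of them. The benchmark is the actual mean squared error of that estimator at the unknown $\eta$.

Penalized least squares, as developed by Barron, Birgé and Massart (1999), competes with a bound on this quantity, namely an approximation error plus a complexity term. Wegkamp (2003) stressed that such a bound can be loose, and used data splitting to compete with the risk itself. Let $\widehat g_k^{(m)}$ be the $k$th estimator computed from $m$ observations, and let the other $n=N-m$ be used for validation. For Gaussian errors and uniformly bounded functions, his Theorem 2.1 gives

$$
\mathbb E\|\widehat g-\eta\|^2\le(1+a)\min_{k\le K}\mathbb E\|\widehat g_k^{(m)}-\eta\|^2+\frac{C_a\log K}{n},\qquad a>0,\ K\ge2. \tag{1.1}
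$$

He also named the drawback: the candidates see only part of the data. The bounds of Yang (2000, 2001) likewise involve risks at smaller sample sizes. So do the bounds for averages over many splits in Wegkamp (2003) and Maillard, Arlot and Lerasle (2021). The inequality one would like to have is

$$
\mathbb E\|\widehat g-\eta\|^2\le C\min_{k\le K}\mathbb E\|\widehat g_k^{(N)}-\eta\|^2+\frac{R}{N}, \tag{1.2}
$$

with $C$ a constant and $R$ of order $\log K$.

There is much evidence in favor of (1.2). It follows from (1.1) whenever halving the sample raises each risk by at most a constant factor. In Gaussian regression on a fixed design it holds with $C=1$ for projections [Leung and Barron (2006)] and, under mild conditions, for affine estimators [Dalalyan and Salmon (2012), Bellec (2018); see also Peng (2026)]. Bellec and Zhang (2021) study selection among Lipschitz estimators. Baraud, Giraud and Huet (2014) allow arbitrary estimators, at the price of terms measuring their distance to given linear spaces. In the other direction, Tsybakov (2003) shows that a remainder of order $(\log K)/N$ is needed even for nonrandom candidates. A lower bound on a difference of risks does not by itself contradict (1.2), because the factor $C$ may absorb that difference.

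Behind (1.2) lies a question about adaptation. If each of a few classes can be estimated well from $N$ observations, can their union? For bounded star-shaped classes the minimax risk is governed by local entropy [Prasadan and Neykov (2024)], and a union of $K$ sets adds only $\log K$ to an entropy. This suggests that adaptation under squared loss is always nearly free.

We show that both expectations are false in general, with a known design, standard Gaussian errors and smooth bounded regression functions. For $N$ large and $N\le K\le e^N$, there are $K$ finite models whose least squares estimators force

$$
C+R\ \ge\ \exp\bigl\{c\sqrt{\log N\,\log\log K}\bigr\}
$$

in (1.2), whatever $\widehat g$ is. Thus $C$ and $R$ cannot both be bounded by powers of $\log N$ and $\log K$. Each model on its own is estimated at the parametric rate. We also show that two estimators already force a remainder larger than any power of $\log N$ over $N$, if the leading constant is close enough to one. The models depend on $N$, and we do not prove a matching upper bound.

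The proof builds a linear code in stages, alternately taking products and adding random parity checks. Several ingredients are classical. Multilevel codes go back at least to Blokh and Zyablov (1974), and the sharpening of a threshold by iteration to Moore and Shannon (1956). Our basic functional is that of Gallager (1965); see also Arimoto (1977). The guiding heuristic is a recursion studied by Derrida and Retaux (2014) in another context. The new step is Lemma 2.5, which doubles the size of a typical decoding error while lowering Gallager's parameter only slightly.

Section 2 contains the lower bounds and their proofs. Section 3 draws consequences for oracle inequalities, for the estimation of a Gaussian mean and for data splitting.

## 2. Main result

Let

$$
Y_i=\eta(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
$$

where the $X_i$ are uniform on $[0,1]$, the $\varepsilon_i$ are $\mathcal N(0,1)$, and all these variables are independent. The norm $\|\cdot\|$ is that of $L_2[0,1]$. An *estimator* is any measurable, possibly randomized, function of the sample with values in $L_2[0,1]$. It may be designed with full knowledge of the models below.

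Fix an integer $\nu\ge0$. Let $\mathcal F_\nu$ be the set of infinitely differentiable functions on $[0,1]$ whose derivatives of orders $0,\dots,\nu$ are bounded by one in absolute value.

**THEOREM 2.1.** *There are $c>0$ and $N_0$, depending only on $\nu$, with the following property. If $N\ge N_0$ and $N\le K\le e^N$, there are nonempty finite sets $\mathcal G_1,\dots,\mathcal G_K\subset\mathcal F_\nu$ such that:*

(a) *for each $k$, every least squares estimator $\widehat g_k$ over $\mathcal G_k$ based on all $N$ observations satisfies*

$$
\max_{\eta\in\mathcal G_k}\mathbb E\|\widehat g_k-\eta\|^2\le\frac1N;
$$

(b) *every estimator $\widehat g$ satisfies*

$$
\max_{\eta\in\bigcup_k\mathcal G_k}\mathbb E\|\widehat g-\eta\|^2\ge\frac1N\exp\bigl\{c\sqrt{\log N\,\log\log K}\bigr\}.
$$

Part (b) covers mixtures of the $\widehat g_k$, every form of cross-validation, and estimators that ignore the candidates altogether.

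The second theorem treats fewer candidates. By the *Bayes estimator* of a finite model we mean the posterior mean under the uniform prior on that model, computed from all $N$ observations.

**THEOREM 2.2.** *There are $\beta,c>0$ and $N_0$, depending only on $\nu$, with the following property. If $N\ge N_0$ and $2\le K\le N$, there are nonempty finite sets $\mathcal G_1,\dots,\mathcal G_K\subset\mathcal F_\nu$, with Bayes estimators $\widetilde g_1,\dots,\widetilde g_K$, such that every estimator $\widehat g$ satisfies*

$$
\mathbb E\|\widehat g-\eta\|^2\ge K^\beta\min_{k\le K}\mathbb E\|\widetilde g_k-\eta\|^2+\frac1N\exp\bigl\{c\sqrt{\log N}\bigr\}
$$

*for some $\eta\in\bigcup_k\mathcal G_k$.*

Hence two candidates defeat the leading constant $1+a$ for every $a\le2^\beta-1$. Any other fixed constant is defeated by a number of candidates that does not grow with $N$.

Both theorems rest on a statement about binary vectors. Let $P_0$ and $P_1$ be mutually absolutely continuous probability measures with

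$$
\int\sqrt{dP_0\,dP_1}\ge\tfrac12. \tag{2.1}
$$

A *system of length $d$* consists of three objects:

- a vector $\theta$, uniform on $\mathbb F_2^d$;
- observations $V_1,\dots,V_d$, conditionally independent given $\theta$, with $V_j\sim P_{\theta_j}$;
- a random matrix $M$ over $\mathbb F_2$ with $d$ columns, independent of $(\theta,V)$.

The statistician sees $U=(V,M,M\theta)$. The posterior $p(x)=\mathbb P\{\theta=x\mid U\}$ is the normalized likelihood on the coset $\{x:Mx=M\theta\}$.

There are two operations on systems. The *$b$-fold product* consists of $b$ independent copies, with a block diagonal matrix. The *refinement by $k$ bits* appends to $M$ a matrix $M'$ with $k$ rows of independent fair bits, so that $M'$ and $M'\theta$ are seen as well.

Write $|x|$ for Hamming weight and $f(x)=((-1)^{x_j})_{j\le d}$. Let $m_k$ be the Bayes risk for estimating $f(\theta)$ under squared Euclidean loss after refinement by $k$ bits. In particular,

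$$
m_0=2\,\mathbb E\sum_{x,x'}p(x)p(x')\,|x-x'|. \tag{2.2}
$$

Also let

$$
D_k=\max\{|x-\theta|:\ p(x)\ge p(\theta),\ M'x=M'\theta\}.
$$

Every maximum likelihood estimator in the refined system is within distance $D_k$ of $\theta$. Hence $m_k\le4\,\mathbb ED_k\le4\,\mathbb ED_k^2$.

**PROPOSITION 2.3.** *There is an absolute integer constant $C_0\ge1$ such that, under (2.1) and for all integers $2\le L\le J$, some system satisfies*

$$
d\le e^{C_0LJ},\qquad m_0\ge2^Je^{-C_0L},\qquad \mathbb ED_k^2\le e^{C_0J}\,2^{-\rho k}\quad\text{for all }k\ge0,
$$

*where $\rho=e^{-2J/L}$.*

We first deduce Theorem 2.1 and then prove the proposition. Theorem 2.2 is proved at the end of the section.

**PROOF OF THEOREM 2.1.** *Step 1: embedding in the regression model.* Put $\omega=1/(16\nu+8)$ and $\Delta=N^{-4\omega}$, and let $d\le N^\omega$. Fix an infinitely differentiable $\varphi$, compactly supported in $(0,1)$, with $\int\varphi^2=1$. Define

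$$
\psi_j(t)=(N\Delta)^{-1/2}\varphi(t/\Delta-j+1),\qquad g_x=\sum_{j=1}^d(-1)^{x_j}\psi_j .
$$

The $\psi_j$ have disjoint supports and $\|\psi_j\|^2=1/N$. Their derivatives up to order $\nu$ are $O(N^{-1/2}\Delta^{-\nu-1/2})=O(N^{-1/4})$. So $g_x\in\mathcal F_\nu$ for large $N$.

Given an estimator $\widehat g$, let $\widehat f_j$ be $N\int\widehat g\,\psi_j$ truncated to $[-1,1]$. By Bessel's inequality,

$$
N\|\widehat g-g_\theta\|^2\ge\sum_j\bigl(\widehat f_j-(-1)^{\theta_j}\bigr)^2 .
$$

It therefore suffices to work with losses taking values in $[0,4d]$.

When $\eta=g_\theta$, the observations with $X_i\ge d\Delta$ act only as an auxiliary randomization. The number of remaining observations is binomial with parameters $N$ and $d\Delta$. This law is within total variation distance $d\Delta$ of the Poisson law with the same mean [Barbour and Hall (1984)]. Replacing one by the other changes the expectation of any loss in $[0,4d]$ by at most

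$$
4d^2\Delta\le4N^{-2\omega}. \tag{2.3}
$$

In the Poisson version, the data $V_j$ from the cells $[(j-1)\Delta,j\Delta)$ are independent given $\theta$. After translation to the first cell, $V_j$ has a law $P_{\theta_j}$. The laws $\mathcal N(v,1)$ and $\mathcal N(-v,1)$ have Hellinger affinity $e^{-v^2/2}$, so Jensen's inequality gives

$$
\int\sqrt{dP_0\,dP_1}=\mathbb E\exp\Bigl\{-\tfrac12\sum_i\psi_1(X_i)^2\Bigr\}\ge e^{-1/2}>\tfrac12 .
$$

Thus (2.1) holds. The likelihood of $x$ is proportional to $\exp\{-\frac12\sum_i(Y_i-g_x(X_i))^2\}$, so least squares is maximum likelihood.

Changing the signs of the responses in a cell interchanges $P_0$ and $P_1$. Consequently, for fixed matrices, the conditional law of $D_k$ given $\theta$ does not depend on $\theta$. For the same reason, the uniform priors on all cosets of a given subspace have equal Bayes risk.

*Step 2: parameters.* For an integer $u$ with $4C_0\le u\le\omega\log N/(4C_0)$, put

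$$
L=\Bigl\lfloor\sqrt{\omega\log N/(C_0u)}\Bigr\rfloor,\qquad J=uL .
$$

Then $2\le L\le J$, and the system of Proposition 2.3 satisfies

$$
d\le N^\omega,\quad m_0\ge e^{J/3},\quad\rho=e^{-2u},\quad \tfrac12\sqrt{\omega u\log N/C_0}\le J\le\sqrt{\omega u\log N/C_0}. \tag{2.4}
$$

Take $u=\lfloor\omega\log\log K/(4C_0)\rfloor$, which is admissible for large $N$, and $k=\lfloor\log_2K\rfloor$. Then $\rho\ge(\log K)^{-1/4}$ and $J\le\sqrt{\log K\log\log K}$. So $2^{-\rho k}\le e^{-3C_0J}$ for large $N$, uniformly in $K$. This gives

$$
\mathbb ED_k\le e^{-2C_0J},\qquad\mathbb ED_0^2\le e^{C_0J}.
$$

*Step 3: fixing the matrices.* Let $m(M)$ be the Bayes risk of the unrefined system, conditionally on $M$. Then $\mathbb E\,m(M)=m_0$ and $m(M)\le4\,\mathbb E[D_0\mid M]$. The event $\Omega=\{\mathbb E[D_k\mid M,M']>1/8\}$ has probability at most $8e^{-2C_0J}$. By the Cauchy–Schwarz inequality,

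$$
\mathbb E[m(M)\mathbb 1_\Omega]\le\bigl(16e^{C_0J}\cdot8e^{-2C_0J}\bigr)^{1/2}\le1
$$

for large $N$. We may therefore fix $M$ and $M'$ so that

$$
m(M)\ge e^{J/3}-1,\qquad\mathbb E[D_k\mid M,M']\le1/8 .
$$

Take as models the nonempty sets among

$$
\{g_x:\ Mx=0,\ M'x=v\},\qquad v\in\mathbb F_2^k. \tag{2.5}
$$

There are at most $K$ of them, and we repeat one if necessary.

A least squares estimator over the model containing $g_\theta$ has squared error at most $4D_k/N$. By the symmetry in Step 1 and by (2.3), its risk is at most $(\frac12+4N^{-2\omega})/N\le1/N$. This proves (a).

Under the uniform prior on $\ker M$, every estimator has average risk at least $(e^{J/3}-1-4N^{-2\omega})/N$. The lower bound on $J$ in (2.4) now gives (b). □

Before proving Proposition 2.3 we describe the idea, which is not used in the formal argument. Suppose that the posterior of a system is spread over about $e^\xi$ points. Taking $b$ copies and refining by $h$ bits replaces $\xi$ by roughly

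$$
(\xi_1+\dots+\xi_b-h\log2)^+ .
$$

This is the recursion of Derrida and Retaux (2014). We choose $b$ and $h$ anew at each stage, so that an ambiguity which survives usually involves several copies. Its Hamming size then grows geometrically, while the exponential tail of $\xi$ deteriorates only slowly. After many stages the posterior has few plausible points, and they are far apart.

We make this precise by tilting. For $0<\rho\le1$ put $s=1/(1+\rho)$ and, on the support of $p$,

$$
z=\Bigl(\sum_xp(x)^s\Bigr)^{1+\rho},\qquad q(x)=\frac{p(x)^s}{\sum_{x'}p(x')^s},\qquad I(x)=-\log q(x).
$$

Then $z\ge1$ and $p=zq^{1+\rho}$. Define a finite measure on triples $(U,x,x')$ by

$$
\mu_\rho(F)=\mathbb E\Bigl[z\sum_{x,x'}q(x)q(x')F(U,x,x')\Bigr].
$$

We shall follow the quantities

$$
\begin{aligned}
Z(\rho)&=\mu_\rho(1), & A(\rho)&=\mu_\rho\{x\ne x'\},\\
H(\rho)&=\mu_\rho(I(x)), & S(\rho,T)&=\mu_\rho\{0<|x-x'|<T\},
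\end{aligned}
$$

and, for $\lambda\ge0$,

$$
Z(\rho,\lambda)=\mathbb E\Bigl(\sum_xa_x^{\,s}\Bigr)^\rho,\qquad a_x=\frac{p(x)}{p(\theta)}\,e^{\lambda|x-\theta|}.
$$

The function $\lambda\mapsto Z(\rho,\lambda)$ is convex, and $Z(\rho,0)=\mathbb E\,q(\theta)^{-\rho}=Z(\rho)$. Since $\mu_\rho(e^{-\rho I(x)})=1$, Jensen's inequality gives

$$
\log Z(\rho)\le\rho H(\rho)/Z(\rho). \tag{2.6}
$$

The first lemma describes the effect of lowering $\rho$.

**LEMMA 2.4.** *Let $0<\rho'<\rho\le1$ and $\delta=\rho-\rho'$. In every system:*

(i) *$S(\rho',T)\le S(\rho,T)/\epsilon+2\epsilon A(\rho)$ for $0<\epsilon\le1/2$;*

(ii) *if $A(\rho')>0$, then*

$$
H(\rho')\le A(\rho')\Bigl\{1+\frac2\delta\log\frac{2A(\rho)}{A(\rho')}\Bigr\};
$$

(iii) *$Z(\rho',\lambda)\le Z(\rho,\lambda)$.*

**PROOF.** Mark quantities at $\rho'$ with a bar. Put $\gamma=(1+\rho)/(1+\rho')\in(1,2]$ and $G=\sum_xq(x)^\gamma$. Then

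$$
\bar q=q^\gamma/G,\qquad\bar z=zG^{1+\rho'},\qquad\sum_xq(x)^2\le G\le1 .
$$

If $G\ge\epsilon$, then $\bar z\,\bar q(x)\bar q(x')\le z\,q(x)q(x')/\epsilon$. If $G<\epsilon$, then $\bar z\le\epsilon z\le2\epsilon z(1-\sum_xq(x)^2)$. Adding the two cases and taking expectations gives (i).

Next, $\bar q\ge q^\gamma$ means that $I\ge\bar I/\gamma$. Also $\rho/\gamma-\rho'=\delta/(1+\rho)\ge\delta/2$. Therefore, pointwise,

$$
zq(1-q)=pe^{\rho I}(1-e^{-I})\ge pe^{\rho'\bar I}e^{\delta\bar I/2}(1-e^{-\bar I/2})\ge\tfrac12\,\bar z\bar q(1-\bar q)\,e^{\delta\bar I/2}.
$$

Let $\pi$ be the probability measure on pairs $(U,x)$ with weights $\bar z\bar q(1-\bar q)/A(\rho')$. The last display shows that $\pi(e^{\delta\bar I/2})\le2A(\rho)/A(\rho')$. By Jensen's inequality,

$$
\pi(\bar I)\le\frac2\delta\log\frac{2A(\rho)}{A(\rho')}.
$$

Since $t\le(1+t)(1-e^{-t})$ for $t\ge0$, we have $H(\rho')\le A(\rho')\,\pi(1+\bar I)$. This proves (ii).

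Finally, $\bar s=\gamma s$, $\gamma\rho'\le\rho$ and $a_\theta=1$. Hence

$$
\Bigl(\sum_xa_x^{\bar s}\Bigr)^{\rho'}\le\Bigl(\sum_xa_x^s\Bigr)^{\gamma\rho'}\le\Bigl(\sum_xa_x^s\Bigr)^\rho,
$$

which gives (iii). □

Fix $r=1000$ and an integer $L\ge2$. Call a system *$(\rho,T,\lambda)$-regular* if

$$
\begin{aligned}
&\text{(R1)}\quad\rho H(\rho)\le rL\,A(\rho), &\qquad&\text{(R2)}\quad S(\rho,T)\le A(\rho)/2,\\
&\text{(R3)}\quad A(\rho)\ge e^{-5r^2L}, &&\text{(R4)}\quad Z(\rho,\lambda)\le Z(\rho)+A(\rho).
\end{aligned}
$$

Since $A(\rho)\le Z(\rho)$, conditions (R1) and (2.6) imply

$$
Z(\rho)\le e^{rL}. \tag{2.7}
$$

**LEMMA 2.5.** *Let $0<\rho\le1$, $T\ge1$ and $\lambda>0$. If there is a $(\rho,T,\lambda)$-regular system of length $d$, then there is a $(\rho(1-1/L),\,2T,\,e^{-2r}\lambda)$-regular system of length at most $e^{6r^2L}d$.*

**PROOF.** Write $Z,A,H$ for the values of the given system at $\rho$. Put

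$$
\rho'=\rho(1-1/L),\qquad y=\frac1{\rho-\rho'}=\frac L\rho,\qquad b=\lceil rZ/A\rceil .
$$

Then $r\le bA/Z\le r+1$. By (R3) and (2.7), $b\le e^{6r^2L}$.

*Step 1: the product.* Form the $b$-fold product. For the rest of the proof, $U,p,z,q,I$ refer to this product at the parameter $\rho$. Its measure $\mu_\rho$ equals $Z^bQ$, where $Q$ is a probability measure under which the copies are independent.

By (R2), the number $B$ of copies in which $x$ and $x'$ differ in at least $T$ places is binomial under $Q$, with mean at least $r/2$. Thus

$$
Q\{|x-x'|<2T\}\le Q\{B\le1\}\le2\,Q(2^{-B})\le2e^{-r/4}=:\tau. \tag{2.8}
$$

The variable $I$ is additive over the copies, so (R1) gives $Q(I(x))=bH/Z\le2r^2y$. Hence $Q\{I(x)<4r^2y\}\ge1/2$.

Consider the intervals $[h\log2,\ h\log2+y]$, where $h$ is a nonnegative multiple of $\lfloor y\rfloor$ and $h\log2<4r^2y$. Their left endpoints have spacing between $y/3$ and $y$. So they cover $[0,4r^2y)$, and there are at most $13r^2$ of them. One of them contains $I(x)$ with $Q$-probability at least $1/(26r^2)$. Fix the corresponding $h$, and put

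$$
\Lambda=2^h,\qquad W=\{x:\ e^{-y}/\Lambda\le q(x)\le1/\Lambda\},\qquad\Gamma=Z^b\Lambda^{-\rho}.
$$

Then $\Gamma\ge e^{-4r^2L}$. Under $Q$, the points $x$ and $x'$ are conditionally independent and identically distributed given $U$. Jensen's inequality and (2.8) yield

$$
Q\{x,x'\in W,\ x\ne x'\}\ge(26r^2)^{-2}-\tau\ge\tfrac12(26r^2)^{-2}. \tag{2.9}
$$

*Step 2: the refinement.* The new system is the refinement of the product by $h$ bits. Its quantities carry a superscript $+$. The new rows partition $\mathbb F_2^{bd}$ into at most $\Lambda$ cells $\mathcal C$. Two distinct points share a cell with probability $1/\Lambda$. Given that they do, any third point joins them with probability $1/\Lambda$, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent.

Let $t\in\{\rho,\rho'\}$ and $\gamma_t=(1+\rho)/(1+t)$. At parameter $t$, a posterior $p$ gives the pair $(x,x')$ the weight

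$$
\{p(x)p(x')\}^{1/(1+t)}\Bigl(\sum_wp(w)^{1/(1+t)}\Bigr)^{t-1},
$$

which is homogeneous of degree one in $p$. The cell $\mathcal C$ is observed with conditional probability $p(\mathcal C)$, and the posterior then becomes $p\mathbb 1_{\mathcal C}/p(\mathcal C)$. Using $p=zq^{1+\rho}$, we obtain, for functions $F$ of $(x,x')$,

$$
\mu_t^+(F)=Z^b\,\widetilde{\mathbb E}\sum_{\mathcal C}\Bigl(\sum_{w\in\mathcal C}q(w)^{\gamma_t}\Bigr)^{t-1}\sum_{x,x'\in\mathcal C}\{q(x)q(x')\}^{\gamma_t}F(x,x'). \tag{2.10}
$$

Here $\widetilde{\mathbb E}$ averages over $U$ under $Q$ and, independently, over the new rows. Cells of mass zero are omitted. We derive three bounds from (2.10).

First take $t=\rho$, so that $\gamma_t=1$. Let $R_x$ be the $q$-mass of the other points in the cell of $x$. For $F=\mathbb 1\{x\neq x'\}$, the sum in (2.10) is

$$
\sum_xq(x)R_x\{q(x)+R_x\}^{\rho-1}\le\sum_xq(x)R_x^\rho .
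$$

The mean of $R_x$ over the new rows is at most $1/\Lambda$. By concavity,

$$
A^+(\rho)\le\Gamma. \tag{2.11}
$$

Next keep $t=\rho$ and take $F=\mathbb 1\{0<|x-x'|<2T\}$. Cells with $q(\mathcal C)\le\sqrt\tau/\Lambda$ contribute at most $\Lambda(\sqrt\tau/\Lambda)^{1+\rho}\le\sqrt\tau\,\Lambda^{-\rho}$ to the sum. For the other cells, $q(\mathcal C)^{\rho-1}\le\Lambda^{1-\rho}/\sqrt\tau$. Each pair of distinct points shares a cell with probability $1/\Lambda$. So by (2.8) these cells contribute at most $\sqrt\tau\,\Lambda^{-\rho}$ on average. Hence

$$
S^+(\rho,2T)\le2\sqrt\tau\,\Gamma. \tag{2.12}
$$

Finally take $t=\rho'$ and write $\gamma=\gamma_t$. Keep only the pairs $x\ne x'$ in $W$. Such a pair shares a cell $\mathcal C$ with probability $1/\Lambda$, and given this, the mean of $q(\mathcal C)$ is at most $3/\Lambda$. We have $\sum_{w\in\mathcal C}q(w)^\gamma\le q(\mathcal C)^\gamma$, and the function $v\mapsto v^{\gamma(\rho'-1)}$ is convex and decreasing. The conditional mean of $(\sum_{w\in\mathcal C}q(w)^\gamma)^{\rho'-1}$ is therefore at least

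$$
(3/\Lambda)^{\gamma(\rho'-1)}\ge\tfrac19\Lambda^{\gamma(1-\rho')}.
$$

Since $(\gamma-1)y\le1$, we also have $q(x)^\gamma\ge e^{-1}\Lambda^{1-\gamma}q(x)$ on $W$. The exponents of $\Lambda$ add up to

$$
-1+\gamma(1-\rho')+2(1-\gamma)=1-\gamma(1+\rho')=-\rho .
$$

Together with (2.9), this gives

$$
A^+(\rho')\ge\frac{\Gamma}{18e^2(26r^2)^2}\ge\kappa\Gamma,\qquad\kappa=10^{-17}. \tag{2.13}
$$

*Step 3: regularity.* By Lemma 2.4(ii), (2.11) and (2.13),

$$
\rho'H^+(\rho')\le\rho'\{1+2y\log(2/\kappa)\}A^+(\rho')\le81L\,A^+(\rho'),
$$

which implies (R1). By Lemma 2.4(i) with $\epsilon=\tau^{1/4}$, and by (2.11)–(2.13),

$$
S^+(\rho',2T)\le4\tau^{1/4}\Gamma\le\kappa\Gamma/2\le A^+(\rho')/2,
$$

which is (R2). Condition (R3) follows from $\kappa\Gamma\ge\kappa e^{-4r^2L}\ge e^{-5r^2L}$.

For (R4), note that $Z(\rho,\lambda)$ is multiplicative over copies. For the product it is thus at most $(Z+A)^b\le e^{r+1}Z^b$. Refinement retains each term $a_x^s$ with $x\ne\theta$ with probability $1/\Lambda$. Lemma 2.4(iii), the inequality $(1+v)^\rho\le1+v^\rho$ and concavity give

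$$
Z^+(\rho',\lambda)\le Z^+(\rho,\lambda)\le1+e^{r+1}\Gamma\le Z^+(\rho')+e^{r+1}\Gamma .
$$

By convexity in $\lambda$,

$$
Z^+(\rho',e^{-2r}\lambda)\le Z^+(\rho')+e^{1-r}\Gamma\le Z^+(\rho')+A^+(\rho').
$$

The new system has length $bd$, and the lemma is proved. □

**PROOF OF PROPOSITION 2.3.** Start with $d=1$ and a matrix with no rows. At $\rho=1$,

$$
A(1)=\int\sqrt{dP_0\,dP_1}\ge\tfrac12,\qquad H(1)\le2\log2,\qquad S(1,1)=0,
$$

and $Z(1,\lambda)=1+e^{\lambda/2}A(1)$. This system is $(1,1,1)$-regular. After $J$ applications of Lemma 2.5 we have a system of length at most $e^{6r^2LJ}$ that is $(\rho,T,\lambda)$-regular, where now

$$
\rho=(1-1/L)^J\ge e^{-2J/L},\qquad T=2^J,\qquad\lambda=e^{-2rJ}.
$$

It suffices to prove the bound on $D_k$ with this larger value of $\rho$.

Let $E=\{|x-x'|\ge T\}$. By (R2), $\mu_\rho(E)\ge A(\rho)/2$. Since $z\ge1$,

$$
p(x)p(x')\ge z\,q(x)q(x')\,e^{-\rho\{I(x)+I(x')\}} .
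$$

Apply Jensen's inequality on $E$, and then (R1) and (R3). By (2.2),

$$
m_0\ge2T\mu_\rho(E)\exp\Bigl\{-\frac{2\rho H(\rho)}{\mu_\rho(E)}\Bigr\}\ge TA(\rho)e^{-4rL}\ge2^Je^{-6r^2L}.
$$

Now refine by $k$ bits. If $D_k>0$, then

$$
e^{s\lambda D_k}\le\sum_{x\ne\theta}a_x^s\,\mathbb 1\{M'x=M'\theta\}.
$$

Raise this to the power $\rho$ and average, first over $M'$. Concavity, (R4) and (2.7) give

$$
\mathbb E\bigl[e^{\rho s\lambda D_k}\mathbb 1\{D_k>0\}\bigr]\le2^{-\rho k}Z(\rho,\lambda)\le2e^{rL}2^{-\rho k}.
$$

Use $v^2\le2e^v$ for $v\ge0$, together with $s\ge1/2$, $\rho\ge2^{-J}$ and $L\le J$, to obtain

$$
\mathbb ED_k^2\le16(\rho\lambda)^{-2}e^{rL}2^{-\rho k}\le e^{6rJ}2^{-\rho k}.
$$

The proposition holds with $C_0=6r^2$. □

**PROOF OF THEOREM 2.2.** Use Steps 1 and 2 of the proof of Theorem 2.1, with $u=4C_0$. Then (2.4) holds, $\rho=e^{-8C_0}$ is an absolute constant, and $J$ is of order $\sqrt{\log N}$.

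Put $\alpha=\rho/(12C_0)$. Since $m_h\le4e^{C_0J}2^{-\rho h}$, the sequence $2^{\alpha h}m_h$ attains its maximum at some $h\ge0$. For this $h$ and large $N$,

$$
4\le e^{J/3}\le m_0\le2^{\alpha h}m_h\le4e^{C_0J}2^{-(\rho-\alpha)h}.
$$

It follows that $2^{\alpha h}\le\exp\{C_0J\alpha/(\rho-\alpha)\}\le e^{J/6}$. Consequently

$$
m_h\ge e^{J/6},\qquad m_{h+k}\le2^{-\alpha k}m_h\quad\text{for all }k\ge0 .
$$

Take $k=\lfloor\log_2K\rfloor$, so that $2^{-\alpha k}\le K^{-\alpha/2}$, and let $\beta=\min(\alpha/4,\omega)$. Then

$$
m_h-K^\beta m_{h+k}\ge(1-2^{-\beta})e^{J/6}.
$$

Absorb the first $h$ additional rows into $M$, and call the next $k$ rows $M'$. The left side is an average over $(M,M')$. We may therefore fix these matrices so that the same inequality holds for the conditional Bayes risks. Define the models by (2.5).

Let $\theta$ be uniform on $\ker M$, and work first in the Poisson version. By the symmetry in Step 1, $N$ times the average risk of any estimator is at least the first conditional Bayes risk. The second equals $N$ times the average risk of the Bayes estimator of the model containing $g_\theta$. These Bayes estimators are given by the same formula in both versions of the experiment. By (2.3), the average over $\theta$ of

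$$
N\Bigl\{\mathbb E\|\widehat g-g_\theta\|^2-K^\beta\min_j\mathbb E\|\widetilde g_j-g_\theta\|^2\Bigr\}
$$

is at least $(1-2^{-\beta})e^{J/6}-4(1+K^\beta)N^{-2\omega}$. The last term tends to zero because $K^\beta\le N^\omega$, and the theorem follows. □

## 3. Applications

We first return to the inequality (1.2).

**COROLLARY 3.1.** *In the setting of Theorem 2.1, suppose that $C,R\ge0$ have the following property. For any $K$ nonempty finite subsets of $\mathcal F_\nu$, with full-sample least squares estimators $\widehat g_k^{(N)}$, some estimator satisfies (1.2) at every $\eta$ in their union. Then*

$$
C+R\ge\exp\bigl\{c\sqrt{\log N\,\log\log K}\bigr\}.
$$

**PROOF.** On the union of the models in Theorem 2.1, part (a) bounds the right side of (1.2) by $(C+R)/N$. Now apply part (b). □

For $K=N$ the bound exceeds every fixed power of $\log N$. If $\log K$ is of order $N^\epsilon$ with $0<\epsilon<1$, the bound is $N^{c\sqrt\epsilon+o(1)}$. For small $\epsilon$ this is an arbitrarily high power of the usual remainder $\log K$.

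The effect is not caused by the randomness of the design. It is present in the Gaussian mean model, where the positive results for affine estimators were obtained.

**THEOREM 3.2.** *Let $Y\sim\mathcal N(\zeta,I_N)$. There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and $N\le K\le e^N$, there are nonempty sets $\Theta_1,\dots,\Theta_K\subset\{-1,0,1\}^N$ with the following properties. A nearest point $\widehat\zeta_k$ to $Y$ in $\Theta_k$ satisfies*

$$
\max_{\zeta\in\Theta_k}\mathbb E\|\widehat\zeta_k-\zeta\|_2^2\le1,
$$

*whereas*

$$
\inf_{\widehat\zeta}\ \max_{\zeta\in\bigcup_k\Theta_k}\mathbb E\|\widehat\zeta-\zeta\|_2^2\ge\exp\bigl\{c\sqrt{\log N\,\log\log K}\bigr\}.
$$

**PROOF.** Take $P_0=\mathcal N(1,1)$ and $P_1=\mathcal N(-1,1)$. Their affinity is $e^{-1/2}$, and a change of sign interchanges them. Repeat Steps 2 and 3 of the proof of Theorem 2.1 with $\omega=1/8$, replacing $g_x$ by the vector $f(x)$ padded with zeros. No Poisson approximation is needed. □

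Finally, we compare Theorem 2.1 with the data-splitting bound (1.1). Take $K=N$ and write $\Psi=\exp\{c\sqrt{\log N\log\log N}\}$. With $N$ observations, the minimax risk over $\bigcup_k\mathcal G_k$ is at least $\Psi/N$. Now add $n=\lceil N/\sqrt\Psi\rceil$ observations and use them only for validation. By (1.1), the minimax risk drops to $O(\sqrt\Psi\,\log N/N)$. The added fraction $n/N$ tends to zero faster than any negative power of $\log N$, yet the risk improves by a factor larger than any power of $\log N$. So the smaller sample size on the right side of (1.1) is not an artifact of the method or of its proof. It can be removed only under assumptions on the candidates, such as regularity of their risks as functions of the sample size.

The results have three limitations. The models are nonconvex, are tuned to $N$, and come from a probabilistic construction with very small constants. For exactly two candidates, Theorem 2.2 covers only leading constants up to $2^\beta$. We also have no matching upper bound. In particular, we do not know whether a bounded number of candidates can force $R$ in (1.2) to grow like a power of $N$, for a fixed $C>1$ and Gaussian errors.
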